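\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\size}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\cost}{cost}

\begin{document}
\title{A Short Proof of a $2$-Approximation for Data-Distributed Metric $k$-Center}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In data-distributed $k$-center, $n$ points of a metric space are split among $L$ machines, which must choose $k$ of them so that every point is close to a chosen one. Aghamolaei and Ghodsi stated a deterministic $2$-approximation with a constant number of massively parallel (MPC) rounds and $O(k^2L)$ communication.

We show that this statement is false as it stands, and give a one-page proof of a corrected version. Our algorithm runs farthest-first traversal on a random sample and then on the points that the sample fails to represent. It takes four rounds, needs less memory, and always returns a $2$-approximation. Only its communication, $O(\sqrt{nk}+kL)$ in expectation, depends on chance. Iterating it recovers $O(k^2L)$ communication in $O(1/\delta^2)$ expected rounds when machines have memory $n^{1-\delta}$. Neither the randomness nor the dependence on $\delta$ can be removed.
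\end{abstract}

\section{Introduction}
The massively parallel computation model (MPC)~\cite{bks} describes machines that each hold a small part of the input and exchange messages in rounds. We study metric $k$-center in this model. On one machine, Gonzalez's algorithm~\cite{gonzalez} has approximation ratio $2$, and a smaller ratio is $\mathbf{NP}$-hard~\cite{hn}. The question is how to keep the ratio $2$ in a constant number of rounds.

Running Gonzalez's algorithm on each machine and again on the union of the results gives ratio $4$~\cite{malkomes,mw}. Sampling was applied to the problem by Ene, Im and Moseley~\cite{eim}. The closest work to ours is that of Im and Moseley~\cite{im}, whose randomized algorithm has ratio $2$ when the optimal radius is given. Guessing the radius turns this into $2+\epsilon$. They also announced a four-round version that does not need the radius, for which McClintock and Wirth~\cite{mw} report that details had not been given. Haqi and Zarrabi-Zadeh~\cite{hz} obtain $2+\epsilon$ in constantly many rounds.

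Aghamolaei and Ghodsi~\cite[Theorem~1]{ag} state ratio $2$ for a deterministic algorithm with constantly many rounds and communication $O(k^2L)$, for machines of memory $m$ with $k^2L=O(m)$. Their argument needs all local solutions to lie in a common set of $k$ centers. However, their coreset can miss an optimal cluster, and different machines can then pick different points of that cluster.

Our approach uses the fact that one farthest-first traversal serves all radii at once: one of its prefixes is right for the unknown optimum. We compute a traversal of a sample, collect the few points that some prefix covers worse than it covers the sample, and try every prefix. Sampling and then collecting the violators is a known scheme~\cite{clarkson,kmvv,im}. \Cref{lemma:greedy} is Gonzalez's argument. \Cref{lemma:sample} is proved by the coin-tossing argument of Karger, Klein and Tarjan~\cite{kkt}; see also~\cite{gw}. What we add is the use of all prefixes together, which removes the need to guess the radius.

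\Cref{sec:contrib} lists the results and \Cref{sec:pre} fixes the model. \Cref{sec:main} contains the whole proof of the main theorem. \Cref{sec:comm,sec:lower} determine which further claims of~\cite{ag} can be kept.

\subsection{Contributions}\label{sec:contrib}
\Cref{thm:main} gives ratio exactly $2$ in four rounds, for every metric and every partition of the input. It needs $kL=O(m)$, which is weaker than the condition in~\cite{ag}. Its proof has no search over radii, no case analysis of the optimal clusters, and no concentration inequality.

It differs from the statement in~\cite{ag} in two ways, and both are forced.
\begin{itemize}
\item It is randomized. By \Cref{thm:det}, no deterministic algorithm with constantly many rounds and memory $n^{1-\Omega(1)}$ has a ratio below $3$. This includes the algorithm of~\cite{ag}.
\item Its communication bound is $O(k^2L)$ only when $n=O(k^3L^2)$. By \Cref{thm:rand}, no fixed number of rounds achieves $O(k^2L)$ for all $n$. \Cref{thm:comm} achieves it per round with $O(\lambda^2)$ rounds, where $\lambda=\log n/\log L$. This is constant whenever $m\le n^{1-\delta}$ for a fixed $\delta>0$.
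\end{itemize}
\Cref{table:results} compares the bounds.

\begin{table}[h]
\centering
\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Reference & Ratio & Randomized & Rounds & Size per round\\
\hline\hline
\cite{malkomes} & $4$ & no & $2$ & $O(kL)$\\
\cite{im}, as listed in~\cite{ag} & $2+\epsilon$ & yes & $O_\epsilon(1)$ & $O(k\sqrt n\log n)$\\
\cite{ag} (refuted here) & $2$ & no & $O(1)$ & $O(k^2L)$\\
\hline
\Cref{thm:main} & $2$ & yes & $4$ & $O(\sqrt{nk}+kL)$\\
\Cref{thm:comm} & $2$ & yes & $O(\lambda^2)$ & $O(k^2L)$\\
\hline
\end{tabular}
\caption{Metric $k$-center in MPC. The size in \Cref{thm:main} and the number of rounds in \Cref{thm:comm} are expectations. Both ratios hold on every run.}
\label{table:results}
\end{table}

\subsection{Preliminaries}\label{sec:pre}
We recall the problem, the sequential subroutine and the model.

\subsubsection{Metric $k$-Center}
Let $S$ be a set of $n\ge k$ points with a metric $d$. For $P,C\subseteq S$ with $C\ne\emptyset$, write
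\[
d(x,C)=\min_{c\in C}d(x,c),\qquad \cost(P,C)=\max_{x\in P}d(x,C),
\]
with $\cost(\emptyset,C)=0$. The optimal radius $r^*$ is the minimum of $\cost(S,C)$ over sets $C\subseteq S$ of at most $k$ points. A \emph{$2$-approximation} is such a set with cost at most $2r^*$.

\subsubsection{Farthest-First Traversal}
Fix an order of $S$ for breaking ties. Let $P,C\subseteq S$ and $1\le a=\size{C}\le k$. The \emph{traversal of $P$ from $C$} is the sequence
\[
C=C_a\subseteq C_{a+1}\subseteq\dots\subseteq C_k,
\]
where $C_{j+1}$ is obtained by adding to $C_j$ the point of $P\setminus C_j$ farthest from $C_j$. Nothing is added if $P\subseteq C_j$. Its \emph{radii} are $\rho_j=\cost(P,C_j)$, and they do not increase with $j$.

\subsubsection{Massively Parallel Computation (MPC)}
The input is partitioned into nonempty sets $S_1,\dots,S_L$ of at most $m$ points each, where $L\ge2$ and $mL=O(n)$. Machine $i$ starts with $S_i$, knows $n$, $k$ and $L$, and has $O(m)$ words of memory. A point or a distance occupies one word. A round consists of polynomial-time local computation followed by messages. We count the final local computation as a round.

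Since the metric is arbitrary, points are indivisible objects, and a machine can evaluate $d$ only on two points that it holds. The algorithm of~\cite{ag} accesses the metric in this way. Our lower bounds concern this model and do not cover algorithms that exploit coordinates in a special space.

\section{An MPC Algorithm for $k$-Center}\label{sec:main}
We prove two facts about traversals, one for the ratio and one for the communication, and then combine them.

\begin{definition}[Separated]
A subset of $S$ is separated if any two of its points are at distance greater than $2r^*$.
\end{definition}

\Cref{lemma:greedy} says that Gonzalez's algorithm can be resumed from any separated set, even on different data.

\begin{lemma}\label{lemma:greedy}
In a traversal of any $P\subseteq S$ from a separated set, $\rho_k\le 2r^*$. If $j$ is the first index with $\rho_j\le2r^*$, then $C_j$ is separated.
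\end{lemma}
\begin{proof}
If $C_i$ is separated and $\rho_i>2r^*$, adding the farthest point of $P$ gives a separated set with one more point. This proves the second claim. It also shows that if $\rho_k>2r^*$, there is a separated set of $k+1$ points. Two of these would be within $r^*$ of the same optimal center, contradicting the triangle inequality.
\end{proof}

\Cref{lemma:sample} says that the radii of a sample are valid for almost all points, for all prefixes simultaneously.

\begin{lemma}\label{lemma:sample}
Fix $U,C\subseteq S$ with $1\le\size{C}\le k$. Let $R$ contain each point of $U$ independently with probability $p>0$, and let $C_j,\rho_j$ be the sets and radii of the traversal of $R$ from $C$. Then
\[
V=\{x\in U: d(x,C_j)>\rho_j\text{ for some }j\}
\]
has expected size at most $k/p$.
\end{lemma}
\begin{proof}
Give each point a coin, with heads meaning membership in $R$, and toss the coins only as the traversal needs them. In step $j=\size{C},\dots,k$, scan $U\setminus C_j$ by decreasing distance from $C_j$, breaking ties by the fixed order. Toss each coin that has not been tossed before, and stop at the first head or at the end of the list.

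All heads of earlier steps are already in $C_j$. So a point at which the scan stops is the farthest point of $R\setminus C_j$: its distance is $\rho_j$, and it is the next point of the traversal. Whether or not the scan finds a head, it passes every $x\in U$ with $d(x,C_j)>\rho_j$, so each such $x$ has shown tails. Thus $\size{V}$ is at most the total number of tails. There are at most $k$ steps, and each produces at most $(1-p)/p$ new tails in expectation.
\end{proof}

\Cref{alg:main} collects $V$ and completes every prefix on it. Each line is one round, and $c$ is a point of $S_1$ fixed in advance.

\begin{algorithm}[h]
\caption{A $2$-Approximation for Metric $k$-Center in MPC}\label{alg:main}
\begin{algorithmic}[1]
\Require Sets $S_1,\dots,S_L$ and an integer $k$
\Ensure A set of at most $k$ centers and a bound on its cost
\State Put each point in $R$ independently with probability $p=\sqrt{k/n}$, and send $R$ to machine $1$.
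\State Machine $1$ computes the traversal $C_1,\dots,C_k$ of $R$ from $\{c\}$. It broadcasts the points of $C_k$ in order, and the radii $\rho_1,\dots,\rho_k$.
\State Send $V=\{x\in S: d(x,C_j)>\rho_j\text{ for some }j\}$ to machine $1$.
\State For each $j$, machine $1$ computes the last set $T_j$ of the traversal of $V$ from $C_j$, and $b_j=\max\{\rho_j,\cost(V,T_j)\}$. It returns the pair $(T_j,b_j)$ with the smallest $b_j$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every outcome of the sample, \Cref{alg:main} returns a $2$-approximation for $k$-center. It takes four rounds, and its expected total communication is $O(\sqrt{nk}+kL)$.
\end{theorem}
\begin{proof}
Every point outside $V$ is within $\rho_j$ of $C_j\subseteq T_j$. Hence $\cost(S,T_j)\le b_j$ for every $j$, and it suffices to find one $j$ with $b_j\le2r^*$.

By \Cref{lemma:greedy} applied to $R$, there is a $j$ such that $\rho_j\le2r^*$ and $C_j$ is separated. By \Cref{lemma:greedy} applied to $V$, we have $\cost(V,T_j)\le2r^*$. So $b_j\le2r^*$.

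The broadcast takes $O(kL)$ words. By \Cref{lemma:sample}, the expectation of $\size{R}+\size{V}$ is at most $pn+k/p=2\sqrt{nk}$.
\end{proof}

Since $2\sqrt{nk}\le n/L+kL$, the messages fit in memory $O(m)$ when $kL=O(m)$, and in particular when $k^2L=O(m)$. To make the memory bound hold on every run, the machines report their counts before sending points, and restart if $\size{R}$ or $\size{R}+\size{V}$ exceeds $4\sqrt{nk}$. By Markov's inequality, the expected number of attempts is at most two. Sending $R$ directly to all machines, as is done with the coreset in~\cite{ag}, merges lines 2 and 3 and gives three rounds with the same expected load per machine.

\section{Reducing the Communication}\label{sec:comm}
With smaller samples, $V$ is too large to collect, so we commit to one prefix and repeat. The prefix is selected by running a decision procedure on the radii, as in parametric search~\cite{megiddo}. That procedure follows the sample-and-prune scheme of~\cite{kmvv,im}.

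\begin{theorem}\label{thm:comm}
If $k^2L=O(m)$, there is an MPC algorithm that always returns a $2$-approximation, communicates $O(k^2L)$ words per round, and takes $O(\lambda^2)$ rounds in expectation, where $\lambda=\log n/\log L$. If $m\le n^{1-\delta}$, then $\lambda\le1/\delta$.
\end{theorem}
\begin{proof}
A \emph{loop} starts with $C=\{c\}$ and $U=S$, and repeats the following \emph{pass} until $U$ is empty. Sample $R$ from $U$ with $p=\min\{1,2kL/\size{U}\}$ and compute the traversal of $R$ from $C$. Choose an index $j$, replace $C$ by $C_j$, and delete from $U$ all points within $\rho_j$ of $C_j$. We use two rules for choosing $j$.

The loop $\textsc{Test}(\tau)$ chooses the first $j$ with $\rho_j\le\tau$, and \emph{rejects} if there is none. It also deletes all other points within $\tau$ of $C_j$, so $U$ can be recomputed from $C$ and $\tau$. Unless it rejects, it returns a set $C$ of cost at most $\tau$. If $\tau\ge2r^*$, then $C$ stays separated, and by \Cref{lemma:greedy} the test does not reject.

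In each pass, the \emph{main loop} runs $\textsc{Test}(\rho_i)$ for all radii of its traversal in parallel. It chooses the first index whose test rejects, or $k$ if none does. The output is the cheapest set among its final $C$ and all sets returned by tests.

Suppose that no test returns a $2$-approximation. Then $\textsc{Test}(\rho_i)$ rejects exactly when $\rho_i\le2r^*$. By \Cref{lemma:greedy} and induction, the main loop always chooses the first $j$ with $\rho_j\le2r^*$, and $C$ stays separated. Every deleted point is therefore within $2r^*$ of $C$, so the final $C$ is a $2$-approximation.

It remains to bound the resources. At most $k$ loops sample at the same time. The machines count first and redraw these samples if their total size exceeds $4k^2L$, which has probability at most $1/2$. Apart from the tests that it calls, a pass thus takes $O(1)$ expected rounds. Samples, broadcasts and evaluations of cost use $O(k^2L)$ words per round in total.

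Under either rule, the points surviving a pass lie in the set $V$ of \Cref{lemma:sample}, which is empty if $p=1$. Redrawing at most doubles its expected size, so a pass shrinks $U$ by a factor of at least $L$ in expectation. A loop therefore survives $i$ passes with probability at most $n/L^i$, and some loop in a batch of at most $k$ tests survives with probability at most $n^2/L^i$. So the main loop has $O(\lambda)$ expected passes, each taking $O(\lambda)$ expected rounds given the past. Finally, $m\le n^{1-\delta}$ implies $L\ge n/m\ge n^\delta$.
\end{proof}

\section{Lower Bounds for $k$-Center in MPC}\label{sec:lower}
Earlier lower bounds concern a single round of communication~\cite{ckr} and the total number of distance queries~\cite{bateni}. We need bounds for several rounds. Both constructions divide the points into classes and use distances $1$, $2$ and $3$, with $1$ occurring only inside a class and $3$ only between classes. Any such assignment is a metric, because the only forbidden triangle, with sides $1,1,3$, cannot occur.

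\Cref{thm:det} rules out deterministic algorithms. Its adversary is in the spirit of Valiant's for parallel comparisons~\cite{valiant}.

\begin{theorem}\label{thm:det}
For every $t\ge1$ and $0<\delta<1$ there is a $k$ such that the following holds for all large $n$. A deterministic algorithm that reads at most $n^{2-\delta}$ distances in each of $t$ rounds, choosing the pairs from the answers of earlier rounds, cannot have a ratio below $3$.
\end{theorem}
\begin{proof}
Let $h=\lfloor2/\delta\rfloor+1$, $k=(t+2)h$ and $D=n^{1-\delta/2}$. Treat the output $T$ as a round $t+1$ that reads all pairs meeting $T$. There are at most $kn\le n^{2-\delta}$ such pairs. We answer the queries while building classes $A_1,\dots,A_{t+2}$. A point is \emph{free} until it is put in a class.

For $i\le t+1$, let $H_i$ be the set of free points that occur in more than $D$ pairs of round $i$, so $\size{H_i}\le2D$. Let $H_{t+2}$ be the set of points still free after round $t+1$. At stage $i=1,\dots,t+2$, choose a set $Z_i$ of at most $h$ free points such that each $x\in H_i$ has some $z\in Z_i$ for which the pair $xz$ was not read in an earlier round. Put $A_i=H_i\cup Z_i$. Fix all undecided distances involving $A_i$: they are $1$ inside $A_i$ and $3$ otherwise. Answer $2$ for all pairs of round $i$ whose points both remain free.

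The set $Z_i$ exists for large $n$. At least $n-(t+1)(2D+h)\ge n/2$ points are free, and each has been read with at most $(t+1)D$ others. So $h$ independent uniformly random free points fail for a given $x$ with probability at most $(2(t+1)D/n)^h<1/n$, and some choice works for all $x$.

The result is a metric consistent with all answers. Each $Z_i$ covers $A_i$ with radius $1$, so $r^*\le1$. Round $t+1$ ensures that $T$ is disjoint from $A_{t+2}$. Each point of $T$ is at distance $2$ from at most $(t+1)D$ points of $A_{t+2}$, and at distance $3$ from the rest. Since $\size{A_{t+2}}\ge n/2>k(t+1)D$, we get $\cost(S,T)=3$.
\end{proof}

In one MPC round, the machines can evaluate only $O(Lm^2)=O(nm)$ distances, and the pairs available to them are determined by earlier rounds. So \Cref{thm:det} applies whenever $m\le n^{1-\Omega(1)}$. In particular, Algorithm~2 of~\cite{ag} reads distances inside each $S_i$, and then inside each $S_i\cup C$ for a set $C$ of at most $kL$ points. Take $L=n^{1/3}$, $m=n^{2/3}$, $t=2$ and $\delta=1/4$. Then $k$ is constant and $k^2L=O(m)$, and each of the two phases reads $O(n^{5/3})$ distances. Hence that algorithm is not a $2$-approximation, regardless of how it processes these distances.

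\Cref{thm:rand} shows that with communication $O(k^2L)$ the number of rounds must grow with $\lambda$, even if randomness is allowed.

\begin{theorem}\label{thm:rand}
Let $t\ge1$, $k=2(t+2)$ and $B\ge L>k$ be integers, and let $q=4(t+2)B$. There is a distribution of inputs with $q^{t+2}$ points per machine on which every randomized algorithm with $t$ communication steps, each sending at most $B$ points, has cost at least $3r^*$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
Give each point an independent \emph{level} $\ell(x)\in\{0,\dots,t+1\}$ with $\Pr[\ell(x)\ge j]=q^{-j}$ for $0\le j\le t+1$. Two points that start on the same machine are at distance $2$. Other pairs are at distance $1$ if their levels agree, and $3$ otherwise.

Each level has probability at least $q^{-(t+1)}$. So every machine starts with points of all levels, except with probability at most $L(t+2)e^{-q}\le1/4$. In that event $r^*\le1$: take one point of each level from each of machines $1$ and $2$.

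Fix the algorithm's coins. Let $M_i$ be the set of points sent in step $i\le t$, and let $M_{t+1}$ be the output. Call $M_i$ \emph{low} if all its points have level less than $i$. If $M_1,\dots,M_{i-1}$ are low, every distance seen before $M_i$ is chosen either joins two points from the same $S_j$ or involves a point of level less than $i-1$. Thus the values $\min\{\ell(x),i-1\}$, $x\in S$, determine whether $M_1,\dots,M_{i-1}$ are low and, if so, determine $M_i$. Given these values, each point has level at least $i$ with probability at most $1/q$. Hence all the $M_i$ are low, except with probability at most $(t+1)B/q\le1/4$.

Suppose both events occur. The output has no point of level $t+1$, and it misses some $S_j$ because $L>k$. A point of level $t+1$ in that $S_j$ is at distance $3$ from the output.
\end{proof}

For fixed $t$ and $B=\Theta(k^2L)$, these inputs have $n=\Theta(L^{t+3})$ and $m=\Theta(n^{1-1/(t+3)})$. They satisfy $k^2L=O(m)$, and $\lambda$ tends to $t+3$ as $L$ grows.

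\section{Conclusion and Open Problems}
Ratio $2$ for metric $k$-center in four MPC rounds follows from two observations: a farthest-first traversal can be resumed from any separated prefix, and the traversal of a sample misjudges few points. The deterministic statement of~\cite{ag} cannot be recovered, while its communication bound can be, at the price of more rounds.

Two gaps remain. The best deterministic ratio in constantly many rounds lies between $3$ and $4$. The number of rounds needed for ratio $2$ with $O(k^2L)$ communication per round lies between $\Omega(\lambda)$ and $O(\lambda^2)$.

\end{document}
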